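\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\pf}{\noindent{\bf Proof.-} }
\def\endpf{\hfill$\blacksquare$\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\e}{\mathbf e}
\newcommand{\dv}{\nabla\!\cdot\!}
\newcommand{\ac}{\mathrm{ac}}
\newcommand{\scal}[1]{\langle #1\rangle}

\begin{document}

\title{Lagrange Multipliers without Constraint Qualification\\
for Routing in Dense Directional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small
{\bf Abstract}
We study the continuum routing model in which traffic moves only in the positive coordinate directions. The network is a box in $\R^d$ that traffic cannot leave, there are finitely many classes with integrable demands, and the cost is convex with power growth. For every feasible demand we prove necessary and sufficient Karush-Kuhn-Tucker conditions, with no constraint qualification. Each demand splits the usable part of the network into leaves, which are open in subspaces parallel to the axes and do not depend on the cost. A flow is optimal if and only if each class has a multiplier, locally of bounded variation on the leaves, that satisfies the usual inequalities along the leaves and a complementarity identity. A cut condition on the demand identifies the leaves of full dimension. We also treat a free boundary and multi-class Wardrop equilibria. Planar examples with smooth demand and continuous affine marginal costs show that a multiplier on the whole network need not exist, and that the multiplier on a leaf need be neither integrable nor locally Sobolev.
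}

\section{Introduction}

When the nodes of an ad hoc network are very numerous, its traffic can be described by a vector field. If the antennas transmit only from West to East and from North to South, both components of this field are nonnegative. With $\nu$ classes of traffic in a region $D$, optimal routing becomes the problem
\begin{equation}\label{problem}
\mbox{minimize } Z(T)=\int_D g(x,T(x))\,dx
\quad\mbox{subject to}\quad \dv T^j=\rho^j,\quad T^j\ge0,\quad j=1,\dots,\nu .
\end{equation}
Here $\rho^j$ is positive at origins and negative at destinations. One expects an optimal flow to be certified by multipliers $\zeta^j$, the marginal costs to go, through
\begin{equation}\label{formal}
\frac{\partial g}{\partial T_i^j}+\frac{\partial\zeta^j}{\partial x_i}\ge0,
\qquad\mbox{with equality where } T_i^j>0 .
\end{equation}

Silva, Altman, Bernhard and Debbah \cite[Theorem 4.2]{SABD} state that (\ref{formal}) is necessary and sufficient in the plane, for differentiable convex costs, flows in $H^1$ and multipliers in $L^2$. They obtain $\zeta^j$ by invoking the Karush-Kuhn-Tucker (KKT) theorem. In infinite dimension this step needs a constraint qualification. If traffic may cross $\partial D$ freely, as the variations in their proof do, the difficulty is mild, because a positive constant field can be added to any flow. If all traffic must go from the given origins to the given destinations, there may be no strictly positive flow. Then (\ref{formal}) can fail at the optimum (Section \ref{ex1}). This paper determines what replaces it.

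\medskip
{\bf Road-traffic paradigms:}
Continuum models go back to Beckmann \cite{Beck} and Wardrop \cite{War}. The one-way model, and the formal conditions (\ref{formal}) for one class, are due to Dafermos \cite{Daf}; see \cite{DM} for a treatment by variational inequalities. Carlier, Jimenez and Santambrogio \cite{CJS} gave a rigorous theory of continuum equilibria with unrestricted directions. In that setting Brasco and Petrache \cite{BP} proved duality with a Sobolev multiplier. Hatchi \cite{Hat} did so for oriented networks in which every vector is a nonnegative combination of the available directions. In both cases the dual problem controls the whole gradient of the multiplier. In (\ref{problem}) it controls only the negative parts of the derivatives.

\medskip
{\bf Optimal-transport paradigms:}
Kell and Suhr \cite{KS} showed, for Lorentzian costs, that a cone of allowed directions can destroy dual solutions. One-sided gradient bounds lead to multipliers of bounded variation in mean field planning \cite{GMST,OPS}, and our local complementarity condition resembles the renormalized conditions of \cite{OPS}. The idea of seeking multipliers on irreducible components comes from martingale transport \cite{BJ,BNT,DT}, and is a form of facial reduction \cite{BW}. For one-way transport on the line, see \cite{NW}. These works do not cover (\ref{problem}), where the cost is paid along the route and the marginal cost is defined only almost everywhere.

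\medskip
{\bf Contribution and structure of the paper:}
We take $D$ to be a box of any dimension, $\rho^j\in L^1$, flows in $L^q$ with $1<q<\infty$, and $g$ convex of growth at most $q$, not necessarily differentiable. The main result, Theorem \ref{main}, is a necessary and sufficient multiplier rule for zero flux through $\partial D$. It holds for every feasible demand. To our knowledge no such rule was available, even in the plane with one class and a quadratic cost.

Section \ref{prelim} collects the tools. Section \ref{geom} shows that almost every route of every feasible flow stays in one leaf of a decomposition determined by the demand, and finds the leaves of full dimension from a cut condition. Section \ref{global} constructs multipliers on the leaves of all dimensions and proves the main result. It also gives a complete proof for the free boundary. Section \ref{user} treats user equilibria, and Section \ref{examples} shows why the conditions take the form they do.

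\section{Preliminaries}\label{prelim}

Let $D=\prod_{i=1}^d(0,L_i)$, $d\ge2$, $1<q<\infty$ and $p=q/(q-1)$. Inequalities between vectors, strict or not, are meant in every coordinate, and so are positive and negative parts. We put $[a,b]=\{x:a\le x\le b\}$, and write $y<B$ if $y<z$ for all $z\in B$.

For a nonempty $I\subset\{1,\dots,d\}$ we write $x=(x_I,w)\in D_I\times D_{I^c}$. If $I^c$ is empty, $D_{I^c}$ is a point of mass one. The vector $\e_I$ has entries $1$ on $I$ and $0$ elsewhere, and $\e=(1,\dots,1)$. We denote by $\B_I$ the countable family of open boxes with rational corners and closure in $D_I$. Fields on $D$ are extended by zero, and we use Borel representatives.

For a demand $\rho\in L^1(D)$, the set of {\bf feasible flows} is
\[
\F(\rho)=\Big\{S\in L^q(D;\R^d):\ S\ge0,\ \ -\int\nabla v\cdot S=\int v\rho\ \mbox{ for all } v\in C_c^\infty(\R^d)\Big\}.
\]
Thus $\dv S=\rho$ in $\R^d$, and nothing crosses $\partial D$. This set is convex. We assume that it is nonempty, and write $\F$ when $\rho$ is fixed.

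Let $P$ be a finite Borel measure on Lipschitz curves $\sigma:[0,1]\to\R^d$. Its {\bf traffic} in direction $i$ and its {\bf net flow} are the measures
\[
A\mapsto\int\!\!\int_0^1 1_A(\sigma)\,|\sigma_i'|\,dt\,dP,
\qquad
A\mapsto\int\!\!\int_0^1 1_A(\sigma)\,\sigma'\,dt\,dP .
\]
The divergence of the net flow is the law of $\sigma(0)$ minus the law of $\sigma(1)$. Laws are not normalized. We recall two classical results.

\begin{theorem}[Smirnov {\cite[Theorem C]{Smi}}; see also {\cite[Theorem 5.1]{PS}}]
Let $S$ be an integrable vector field on $\R^d$ whose divergence $\rho$ is a finite measure. Suppose that no nonzero field $\lambda(x)S(x)$ with $0\le\lambda\le1$ is divergence free. Then $S$ is the net flow of a finite measure $Q$ on curves $\gamma$ such that $\int{\rm length}(\gamma)\,dQ=\int|S|$, and $\gamma(0)$, $\gamma(1)$ have laws $\rho^+$, $\rho^-$.
\end{theorem}

\begin{theorem}[Koml\'os \cite{Kom}]
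A bounded sequence in $L^1$ of a finite measure has a subsequence such that the Ces\`aro means of every further subsequence converge almost everywhere to the same integrable function.
\end{theorem}

Every $S\in\F$ satisfies Smirnov's hypothesis, as one sees by testing $\lambda S$ with $x_1+\dots+x_d$. We call $Q$ a {\bf path decomposition} of $S$, and write $a=\gamma(0)$, $b=\gamma(1)$. The equality of lengths forces $\gamma'$ to be a nonnegative multiple of $S(\gamma)$. Hence almost every path is nondecreasing and lies in $[a,b]\subset D$, and the traffic in direction $i$ is $S_i\,dx$. Also $a\ne b$, since $\rho^+\rho^-=0$. Given a Lebesgue null set, almost every path has both ends outside it and zero length inside it.

The {\bf staircase} from $(y,w)$ to $(z,w)$, where $y,z\in D_I$, changes the coordinates one at a time in increasing order of index. We shall use the following fact.
\begin{equation}\label{stair}
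\mbox{\it If $(y,z,w)$ has a bounded density, so does the traffic of these staircases.}
\end{equation}
Indeed, the leg in direction $i$ consists of points $(z_{<i},t,y_{>i},w)$, and the remaining variables range over a bounded set. Integrating along staircases gives in particular, for smooth $v$,
\begin{equation}\label{mono}
\iint_{\{y,z\in D,\ y\le z\}}(v(y)-v(z))^+\,dy\,dz\le C\,\|(\nabla v)^-\|_{L^1(D)} .
\end{equation}

\section{Geometry of feasible flows}\label{geom}

This section concerns a single demand $\rho$. No cost is involved.

\subsection{Rerouting inside a box}

An {\bf $I$-patch} is a set $B\times M$, with $B\in\B_I$ and $M\subset D_{I^c}$ Borel, for which there are $S\in\F$ and $\delta>0$ such that
\[
S_i\ge\delta\quad\mbox{a.e. on }B\times M,\mbox{ for all } i\in I .
\]
For each $I$ and $B\in\B_I$, choose a countable union of $I$-patches with base $B$ that has the largest possible measure, and call it $C_{I,B}=B\times M_{I,B}$. If $B\times M$ is any $I$-patch, then $M\setminus M_{I,B}$ is null.

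The first lemma says that the whole closed box between the ends of a route can be filled with traffic. The route may run against the flow, as long as it stays where flow is available.

\begin{lemma}\label{fill}
Let $P$ be a finite measure on curves $\sigma$ in $D$ such that $y=\sigma(0)$ and $y'=\sigma(1)$ have absolutely continuous laws. Suppose that, for some $S\in\F$ and $\lambda>0$, its traffic in each direction $i$ is at most $\lambda S_i\,dx$. Then for $P$-almost every $\sigma$ with $y\le y'$ and $y\ne y'$,
\[
[y,y']\subset C_{J,B}\quad\mbox{for some }B\in\B_J,\qquad\mbox{where }J=\{i:y_i<y_i'\}.
\]
\end{lemma}

\pf
{\it Step 1: a flow through a given box.} Let $B',B\in\B_J$ with $\overline{B'}\subset B$. Let $h,h'\ge0$ be bounded functions on $D$ that vanish outside $\{x_J<B\}$ and $\{x_J>B\}$ respectively, and have the same marginal $\mu(w)$. We claim that there are a bounded field $V\ge0$ on $D$ and $\kappa>0$ with
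\begin{equation}\label{through}
\dv V=h-h'\ \mbox{ in }\R^d,\qquad V_i\ge\kappa\,\mu(w)\ \mbox{ on }B'\times D_{J^c}\ \mbox{ for } i\in J .
\end{equation}
Take $0\le\varphi\in C_c^\infty(B)$, positive on $\overline{B'}$, and put $\theta=\sum_{i\in J}\partial_i\varphi$. Normalize $\varphi$ so that $\int\theta^+=\int\theta^-=1$. The field $\mu\varphi\,\e_J$ has divergence $\mu\theta^+-\mu\theta^-$. The staircases from $(x_J,w)$ to $(z,w)$, weighted by $h(x_J,w)\theta^+(z)$, are nondecreasing. Their net flow is nonnegative, is bounded by (\ref{stair}), and has divergence $h-\mu\theta^+$. In the same way we get a bounded nonnegative field with divergence $\mu\theta^--h'$. The sum of the three fields satisfies (\ref{through}).

{\it Step 2: replacing the curves.} Restrictions of $P$ satisfy the hypotheses. After splitting the curves in question into countably many classes, we may assume three things: $J$ is fixed, $y_J<B_0<y'_J$ for a fixed $B_0\in\B_J$, and the densities $f,f'$ of $y,y'$ are bounded. Since $y_{J^c}=y'_{J^c}$, these densities have the same marginal in $w$. The net flow $W$ of $P$ satisfies $|W_i|\le\lambda S_i$ and $\dv W=f-f'$.

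Fix $B',B$ as in Step 1, and let
\[
\beta_B(w)=\min\Big(\int_{x_J<B}f(x_J,w)\,dx_J,\ \int_{x_J>B}f'(x_J,w)\,dx_J\Big).
\]
Multiplying $f1_{\{x_J<B\}}$ and $f'1_{\{x_J>B\}}$ by functions of $w$, we obtain $h\le f$ and $h'\le f'$ with marginal $\beta_B$. Apply Step 1 to $h,h'$ with the box $B$, and to $f-h,f'-h'$ with the box $B_0$. The sum $V$ of the two fields has divergence $f-f'$. Therefore
\[
S+(V-W)/\lambda\in\F,\qquad S+(V-W)/\lambda\ge V/\lambda .
\]
So $B'\times\{\beta_B>1/n\}$ is a $J$-patch for every $n$, and $\{\beta_B>0\}\setminus M_{J,B'}$ is null.

{\it Step 3: covering the ends.} For almost every $\sigma$, the point $y_J$ is a density point of $\{f(\cdot,w)>0\}$, where $w=y_{J^c}$. Hence $f(\cdot,w)$ has positive mass strictly below $y_J$. Likewise $f'(\cdot,w)$ has positive mass strictly above $y'_J$. We can thus choose $B',B$ as above with $[y_J,y'_J]\subset B'$ and $\beta_B(w)>0$. There are countably many pairs $(B',B)$, and the law of $w$ is absolutely continuous. So $w\in M_{J,B'}$ for almost every $\sigma$.
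\endpf

The second lemma says that two patches that meet share their directions.

\begin{lemma}\label{merge}
Let $C=B\times M$ be a $J$-patch and $C'$ a $K$-patch. For almost every $w\in M$ such that $B\times\{w\}$ meets $C'$ in positive $|J|$-dimensional measure, each compact subset of $B\times\{w\}$ is contained in some $C_{J\cup K,B''}$.
\end{lemma}

\pf
Let $H=K\setminus J$. If $H$ is empty, take $B''=B$. Otherwise, for $t\in(0,1)^H$, let $w+t$ be obtained by adding $t$ to the $H$-coordinates of $w$. Put Lebesgue measure on the set of $(w,y,x,y',t)\in M\times B^3\times(0,1)^H$ such that
\[
y<y',\qquad (x,w)\in C\cap C',\qquad (x,w+t)\in C\cap C' .
\]
To each parameter associate the curve made of three staircases
\[
(y,w)\longrightarrow(x,w)\longrightarrow(x,w+t)\longrightarrow(y',w+t).
\]
The first and third lie in $C$ and use directions in $J$. The second lies in $C'$ and uses directions in $K$. By (\ref{stair}) the traffic is bounded, so it is at most a multiple of the average of the two flows that define the patches. The ends have absolutely continuous laws, are ordered, and differ exactly in the coordinates $J\cup K$. By Lemma \ref{fill}, for almost every parameter, $[y,y']\times\{w\}$ lies in some $C_{J\cup K,B''}$.

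By the density theorem in the $H$-variables, for almost every $(x,w)\in C\cap C'$ the allowed values of $t$ have positive measure. Fubini's theorem now shows that, for almost every $w$ as in the statement, the inclusion holds for almost all $y<y'$ in $B$. These boxes exhaust $B$.
\endpf

\subsection{Decomposition into leaves}

Let $I(x)$ be the union of the sets $K$ such that $x$ belongs to some $C_{K,B}$. Define
\[
M^*_{I,B}=\{w\in M_{I,B}:\ I(x_I,w)=I\mbox{ for a.e. }x_I\in B\},
\qquad
\Omega_I=\bigcup_{B\in\B_I}B\times M^*_{I,B}.
\]
These sets are Borel, and each slice $\Omega_I\cap(D_I\times\{w\})$ is relatively open. Its connected components are the {\bf leaves of type $I$}. A property holds on {\bf almost every leaf} if, for each $I$, it holds on all the leaves over almost every $w$. Up to such null sets of $w$, the leaves depend only on $\rho$ and $q$.

\begin{theorem}\label{leaves}
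Let $\rho\in L^1(D)$ and $\F(\rho)\neq\emptyset$.
\begin{enumerate}[i.]
\item Each $\Omega_I$ is a countable union of $I$-patches, and $\Omega_I\cap\Omega_K$ is null for $I\ne K$.
\item For every path decomposition of every $S\in\F$, and almost every path, the closed box $[a,b]$ lies in a single leaf.
\item For every $S\in\F$, we have $S_i=0$ a.e. outside $\bigcup_{I\ni i}\Omega_I$, and $\dv(1_{\Omega_I}S)=1_{\Omega_I}\rho$ in $\R^d$.
\end{enumerate}
\end{theorem}

\pf
(i) The first assertion follows from the definition. The second holds because $I(x)=I$ a.e. on $\Omega_I$.

(ii) Apply Lemma \ref{merge} to all pairs among the countably many patches that make up the sets $C_{I,B}$. The law of $a$ is absolutely continuous, so for almost every path no $a_{J^c}$ is an exceptional value. By Lemma \ref{fill}, for almost every path there are $J$ and $B$ with
\begin{equation}\label{inbox}
[a,b]\subset B\times\{a_{J^c}\},\qquad a_{J^c}\in M_{J,B}.
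\end{equation}
Among the pairs satisfying (\ref{inbox}), choose one with $J$ maximal. Suppose that $a_{J^c}\notin M^*_{J,B}$. Then $B\times\{a_{J^c}\}$ meets, in positive measure, one of the chosen $K$-patches with $K\not\subset J$. Lemma \ref{merge} gives (\ref{inbox}) with $J\cup K$ in place of $J$, a contradiction. So the connected set $B\times\{a_{J^c}\}$ lies in $\Omega_J$, hence in one leaf.

(iii) A path in a leaf of type $I$ moves only in the directions of $I$. This gives the first assertion. Almost every path has its ends outside the null sets $\Omega_I\cap\Omega_K$ and zero length in them. Hence the paths that start in $\Omega_I$ have net flow $1_{\Omega_I}S$, and their ends have laws $1_{\Omega_I}\rho^\pm$.
\endpf

By (i) and (iii), $\bigcup_{I\ni i}\Omega_I$ is, up to a null set, exactly the region where some feasible flow uses direction $i$.

\subsection{Leaves of full dimension and tight cuts}

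Write $\Omega$ for the open set $\Omega_{\{1,\dots,d\}}$. A set $U\subset D$ is a {\bf lower set} if $x\in U$, $y\in D$ and $y\le x$ imply $y\in U$. Such sets are Lebesgue measurable. Mollify the indicator of $\{y\in\R^d:y\le x\mbox{ for some }x\in U\}$ to get nonincreasing functions $u_\varepsilon$. For $S\in\F$,
\begin{equation}\label{cutflux}
\int_U\rho=\lim_{\varepsilon\to0}\int\sum_i|\partial_iu_\varepsilon|\,S_i\ \ge0 .
\end{equation}
We call $U$ {\bf tight} if $\int_U\rho=0$. We say that $U$ {\bf splits} a box $B$ if $0<|U\cap B|<|B|$.

\begin{theorem}\label{cuts}
A point of $D$ belongs to $\Omega$ if and only if it lies in an open box of $D$ that no tight lower set splits. In particular, $D$ is a single leaf if and only if
\begin{equation}\label{hall}
\int_U\rho>0\quad\mbox{for every lower set $U$ with }0<|U|<|D| .
\end{equation}
\end{theorem}

\pf
If some $S\in\F$ satisfies $S\ge\delta\e$ on a box and $U$ is tight, then (\ref{cutflux}) shows that $1_U$ is a.e. constant on that box.

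Conversely, let $x$ lie in an open box $B_1$ that no tight lower set splits. Take an open box $B\ni x$ with $\overline B\subset B_1$, and $0\le\varphi\in C_c^\infty(B)$ with $\varphi(x)>0$. Fix $S\in\F$. The functional
\[
\Phi(r)=\|r^-\|_p+\int r^+\cdot S
\]
is sublinear and continuous on $L^p(D;\R^d)$. We claim that, for some $\lambda>0$,
\begin{equation}\label{apriori}
\int\varphi\,\e\cdot\nabla v\le\lambda\,\Phi(\nabla v)\qquad\mbox{for all }v\in C^\infty(\R^d).
\end{equation}

If not, there are $v_n$ with $\int\varphi\,\e\cdot\nabla v_n=1$ and $\Phi(\nabla v_n)\to0$. Subtract constants so that $0$ is a median of $v_n$ on $B_1$, and put $u_n=\arctan v_n$. Then $\Phi(\nabla u_n)\to0$. Since $|\partial_iu_n|=\partial_iu_n+2(\partial_iu_n)^-$ and $|u_n|<2$, the sequence is bounded in $BV(D)$. A subsequence converges a.e. to a function $u$ with nonnegative distributional derivatives. We take a nondecreasing representative of $u$. We have $\int u\rho=-\lim\int\nabla u_n\cdot S=0$ and $\int\rho=0$, so
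\[
\int_{-2}^2\Big(\int_{\{u<t\}}\rho\Big)dt=\int(2-u)\rho=0 .
\]
By (\ref{cutflux}), almost all the lower sets $\{u<t\}$ are tight. Thus $u$ is a.e. constant on $B_1$, and the constant is $0$ by the choice of medians. So $v_n\to0$ in measure on $B_1$.

Fix $\varepsilon>0$. For large $n$, the set of $z\in B_1$ with $z>B$ and $|v_n(z)|\le\varepsilon$ has measure bounded away from zero. Hence (\ref{mono}) gives $\int_B(v_n-\varepsilon)^+\to0$. Using points below $B$, we get $\int_B(-v_n-\varepsilon)^+\to0$. So $v_n\to0$ in $L^1(B)$, which contradicts $-\int v_n\,\e\cdot\nabla\varphi=1$. This proves (\ref{apriori}).

By the Hahn-Banach theorem there is $W\in L^q(D;\R^d)$ with $\int W\cdot\nabla v=\int\varphi\,\e\cdot\nabla v$ for all smooth $v$, and $\int W\cdot r\le\lambda\Phi(r)$ for all $r\in L^p$. Taking $r\ge0$ gives $W\le\lambda S$. The flow $S+(\varphi\e-W)/\lambda$ is therefore feasible and at least $\varphi\e/\lambda$. So $x$ lies in a patch of full dimension, and $x\in\Omega$.

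The last statement follows because $D$ is connected.
\endpf

\section{Directional antennas and global optimization}\label{global}

\subsection{The model}

The demands are $\rho^1,\dots,\rho^\nu\in L^1(D)$, and $T=(T^1,\dots,T^\nu)$ takes values in $\R^{d\nu}$. The assumptions on the cost are:
\begin{itemize}
\item $g:D\times\R^{d\nu}\to\R$ is measurable in $x$ and convex in $T$;
\item $|g(x,T)|\le\alpha(x)+C|T|^q$ with $\alpha\in L^1(D)$.
\end{itemize}
They cover the monomial and affine costs per packet of \cite{SABD} with bounded coefficients, and allow any convex coupling between classes. If also $g\ge\kappa|T|^q-\alpha$ with $\kappa>0$, an optimal flow exists by weak compactness. We do not need this assumption.

A {\bf marginal cost} at $T$ is a field $c=(c^1,\dots,c^\nu)\in L^p$ with $c(x)\in\partial_Tg(x,T(x))$ a.e. For differentiable $g$ it is $\nabla_Tg(x,T(x))$. The functional $Z$ is convex and continuous on $L^q$, and its subgradients are the marginal costs \cite{Roc}. By the sum rule for subgradients, $T$ minimizes $Z$ over a product of convex sets $\F^j$ if and only if, for some marginal cost $c$,
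\begin{equation}\label{linear}
T^j\mbox{ minimizes }S\mapsto\int c^j\cdot S\mbox{ over }\F^j,\qquad j=1,\dots,\nu .
\end{equation}
We therefore begin with one class and a fixed cost field.

\subsection{Congestion independent costs}

Fix $\rho$ and $c\in L^p(D;\R^d)$. A Borel function $\zeta:D\to\R$ is {\bf admissible for $c$} if, on almost every leaf, it is locally integrable and
\begin{equation}\label{adm}
s_i:=c_i+\partial_i\zeta\ge0\quad\mbox{as a distribution on the leaf, for all }i\in I,
\end{equation}
where $I$ is the type of the leaf. The $s_i$ are then Radon measures, so $\zeta$ is locally of bounded variation on the leaf. Let $s_i^{\ac}=c_i+\partial_i^{\ac}\zeta$ be the density of the absolutely continuous part of $s_i$. We put $s_i^{\ac}=0$ outside $\bigcup_{I\ni i}\Omega_I$.

We do not assume that $\zeta\rho$ is integrable. As is done for Kantorovich potentials in \cite{ST}, we truncate:
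\[
\scal{\zeta,\rho}=\lim_{k\to\infty}\int\tau_k(\zeta)\,\rho,\qquad\tau_k(t)=k\arctan(t/k).
\]
Note that $\tau_k'$ is positive and increases to $1$. If $\zeta\rho\in L^1$, then $\scal{\zeta,\rho}=\int\zeta\rho$.

\begin{proposition}\label{weak}
Let $\zeta$ be admissible for $c$. Then $\scal{\zeta,\rho}$ exists in $[-\infty,\infty)$, and
\begin{equation}\label{wd}
\scal{\zeta,\rho}\le\int(c-s^{\ac})\cdot S\le\int c\cdot S\qquad\mbox{for all }S\in\F .
\end{equation}
For $T\in\F$ with a path decomposition $Q$, the following are equivalent.
\begin{enumerate}[(a)]
\item $\scal{\zeta,\rho}=\int c\cdot T$.
\item $\zeta(a)-\zeta(b)=\int_\gamma c\cdot dx$ for $Q$-almost every path $\gamma$.
\item For every $\tau\in C^1(\R)$ with $\tau$ and $\tau'$ bounded,
\begin{equation}\label{local}
\dv\big(\tau(\zeta)T\big)=\tau(\zeta)\rho-\tau'(\zeta)\,c\cdot T\qquad\mbox{in }\R^d .
\end{equation}
\end{enumerate}
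They imply that $s_i^{\ac}=0$ a.e. where $T_i>0$.
\end{proposition}

\pf
On $\Omega_I$, mollify $\zeta$, $c$ and $s$ in the variables $x_I$ to get $\zeta^n$, $c^n$ and $s^n$. On a compact subset of a leaf where (\ref{adm}) holds, these are defined for large $n$, and $\partial_i\zeta^n=s_i^n-c_i^n$ with $s_i^n\ge0$ for $i\in I$. Choose the radii to tend to zero so fast that $\sum_n\|c^n-c\|_p<\infty$. By Lebesgue differentiation in the slices and Fubini's theorem, $\zeta^n\to\zeta$ and $s^n_i\to s_i^{\ac}$ outside a Lebesgue null set $N$.

Take a path decomposition $Q$ of $S\in\F$. By Theorem \ref{leaves}, almost every path is a compact subset of a leaf where (\ref{adm}) holds. It has its ends outside $N$ and zero length in $N$. Moreover $|c|+\sum_n|c^n-c|$ is integrable along it, because this function is in $L^p$ and $S\in L^q$ (this is Fuglede's argument \cite{Fug}). Integrate $\nabla\zeta^n$ along the path and apply Fatou's lemma to $s^n$. Whenever $t_0\le t_1$ and $\gamma(t_0),\gamma(t_1)\notin N$, we get
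\begin{equation}\label{along}
\zeta(\gamma(t_0))-\zeta(\gamma(t_1))\le\int_{t_0}^{t_1}(c-s^{\ac})(\gamma)\cdot\gamma'\,dt .
\end{equation}
In particular $\Delta=\zeta(a)-\zeta(b)$ has a $Q$-integrable positive part. The difference $\tau_k(\zeta(a))-\tau_k(\zeta(b))$ has the sign of $\Delta$, its modulus increases to $|\Delta|$, and its integral is $\int\tau_k(\zeta)\rho$. Monotone convergence gives $\scal{\zeta,\rho}=\int\Delta\,dQ$. Integrating (\ref{along}) gives (\ref{wd}).

Now let $S=T$. If (a) holds, the inequalities just integrated are equalities. This gives (b) and $s^{\ac}\cdot T=0$ a.e.

Assume (b), and let $\gamma(t)\notin N$. Applying (\ref{along}) on $[0,t]$ and on $[t,1]$ shows that $\zeta(\gamma(t))$ equals
\[
f(t)=\zeta(a)-\int_0^tc(\gamma)\cdot\gamma' .
\]
For a test function $\varphi$, integrate the derivative of the absolutely continuous function $\varphi(\gamma(t))\tau(f(t))$ in $t$ and then against $Q$. This gives
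\[
-\int\varphi\,\tau(\zeta)\rho=\int\tau(\zeta)\nabla\varphi\cdot T-\int\varphi\,\tau'(\zeta)\,c\cdot T,
\]
which is (c). Finally, (c) with $\tau=\tau_k$ and $\varphi=1$ on $\overline D$ gives (a) as $k\to\infty$.
\endpf

\begin{theorem}\label{attain}
A flow $T\in\F$ minimizes $\int c\cdot S$ over $\F$ if and only if there is $\zeta$, admissible for $c$, with $\scal{\zeta,\rho}=\int c\cdot T$.
\end{theorem}

\pf
Sufficiency is (\ref{wd}). Let $T$ be a minimizer.

{\it Step 1: approximate multipliers.} For $\varepsilon>0$, we claim that $c$ is in the $L^p$-closure of the convex set
\[
\Big\{r-\nabla v:\ 0\le r\in L^p,\ \int r\cdot T\le\varepsilon,\ v\in C_c^\infty(\R^d)\Big\}.
\]
Otherwise some $V\in L^q$ satisfies $\int V\cdot c<\inf\int V\cdot(r-\nabla v)$. The infimum is finite, so $\dv V=0$. It is nonpositive, so we may write it as $-\varepsilon\lambda$ with $\lambda\ge0$. By scaling, $\int V\cdot r\ge-\lambda\int T\cdot r$ for all $r\ge0$, that is, $V\ge-\lambda T$. Then $T+V/(1+\lambda)$ is feasible and strictly cheaper than $T$, a contradiction.

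We thus have smooth $v_n$ with
\begin{equation}\label{approx}
c+\nabla v_n=r_n+\xi_n,\qquad r_n\ge0,\qquad\|\xi_n\|_p+\int r_n\cdot T\to0 .
\end{equation}
For $S\in\F$ we have $\int\nabla v_n\cdot(S-T)=0$, and hence
\begin{equation}\label{bound}
\int r_n\cdot S=\int r_n\cdot T+\int(c-\xi_n)\cdot(S-T)\quad\mbox{is bounded.}
\end{equation}
So on each $I$-patch the derivatives $\partial_iv_n$, $i\in I$, are bounded in $L^1$.

{\it Step 2: convergence.} Let $v_n^B(w)$ be the mean of $v_n(\cdot,w)$ over $B$. By Poincar\'e's inequality, $v_n-v_n^B$ is bounded in $L^1$ on each of the countably many patches $B\times M$ that make up the sets $\Omega_I$. There is no compactness in $w$, so we use Koml\'os's theorem with a diagonal argument. Ces\`aro means and subsequences preserve (\ref{approx}), and hence (\ref{bound}). We may therefore assume that $v_n-v_n^B$ has a finite limit a.e. on $B\times M^*_{I,B}$ for all $I$ and $B$, and that
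\begin{equation}\label{sum}
\sum_n\Big(\|\xi_n\|_p+\int r_n\cdot T\Big)<\infty .
\end{equation}

Fix $I$, and fix $w$ outside a null set. Consider the boxes $B$ with $w\in M^*_{I,B}$. If two of them, $B$ and $B'$, overlap, then $v_n^B(w)-v_n^{B'}(w)$ converges. The same holds for any two in the same leaf, since a finite chain of overlapping boxes joins them.

Enumerate $\B_I$. For $x=(x_I,w)\in\Omega_I$, let $B(x)$ be the first box with $w\in M^*_{I,B}$ that lies in the leaf of $x$. The map $B(\cdot)$ is constant on leaves. It is Borel, because there are only countably many finite chains. The finite limit
\[
\zeta(x)=\lim_n\big(v_n(x)-v_n^{B(x)}(w)\big)
\]
exists a.e. on $\Omega_I$. We set $\zeta=0$ where it does not exist, on the overlaps of the $\Omega_I$, and outside their union.

{\it Step 3: admissibility.} Take one of the patches $B\times M$ in $\Omega_I$. For almost every $w\in M$, we have $c(\cdot,w)\in L^p(B)$, and $\xi_n(\cdot,w)\to0$ in $L^p(B)$ by (\ref{sum}). By Fatou's lemma, for almost every $w\in M$ a subsequence of $v_n(\cdot,w)-v_n^B(w)$ is bounded in $W^{1,1}(B)$. A further subsequence converges in $L^1(B)$, and its limit must be $\zeta(\cdot,w)$ plus a constant. Passing to the limit in (\ref{approx}) gives (\ref{adm}) on $B\times\{w\}$. These boxes cover almost every leaf.

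{\it Step 4: complementarity.} Take a path decomposition of $T$. By (\ref{sum}), for almost every path,
\[
v_n(a)-v_n(b)=\int_\gamma(c-r_n-\xi_n)\cdot dx\ \longrightarrow\ \int_\gamma c\cdot dx .
\]
By Theorem \ref{leaves}, $a$ and $b$ lie in the same leaf, so the same mean is subtracted at both. They also avoid any given null set. Hence the left side tends to $\zeta(a)-\zeta(b)$. This is condition (b) of Proposition \ref{weak}.
\endpf

\subsection{Karush-Kuhn-Tucker conditions}

Each class has its own leaves and its own sets $\Omega_I^j$ and $\Omega^j$, determined by $\rho^j$. We can now state the main result.

\begin{theorem}\label{main}
Let $D\subset\R^d$ be a box, let $\rho^j\in L^1(D)$, and let $g$ be convex with growth at most $q$, as above. A feasible flow $T$ minimizes $Z$ over $\prod_j\F(\rho^j)$ if and only if there are a marginal cost $c$ at $T$ and Borel functions $\zeta^1,\dots,\zeta^\nu$ such that, for every $j$:
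\begin{enumerate}[i.]
\item on almost every leaf of class $j$, of type $I$, the function $\zeta^j$ is locally of bounded variation, and $c_i^j+\partial_i\zeta^j\ge0$ as a measure for all $i\in I$;
\item $\scal{\zeta^j,\rho^j}=\int c^j\cdot T^j$.
\end{enumerate}
Given (i), condition (ii) is equivalent to the local identity (\ref{local}) for class $j$. Together they imply
\begin{subequations}\label{kkt}
\begin{align}
c_i^j+\partial_i^{\ac}\zeta^j&=0\quad\mbox{a.e. where }T_i^j>0,\\
c_i^j+\partial_i^{\ac}\zeta^j&\ge0\quad\mbox{a.e. in }\textstyle\bigcup_{I\ni i}\Omega_I^j .
\end{align}
\end{subequations}
\end{theorem}

\pf
By (\ref{linear}), optimality means that each $T^j$ solves the linear problem for some marginal cost. Apply Theorem \ref{attain} and Proposition \ref{weak} to each class.
\endpf

In two special cases the conditions can be written directly from the demand.

\begin{corollary}[No tight cut]\label{nocut}
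If every $\rho^j$ satisfies (\ref{hall}), condition (i) says that $\zeta^j\in BV_{\rm loc}(D)$ and $c^j+\nabla\zeta^j\ge0$ in all of $D$.
\end{corollary}

\pf
By Theorem \ref{cuts}, $D$ is a leaf of every class.
\endpf

\begin{corollary}[The plane]
Let $d=2$, and let $\Omega^j$ be the open set described by Theorem \ref{cuts}. All flows in $\F(\rho^j)$ agree a.e. outside $\Omega^j$. A feasible $T$ is optimal if and only if there are a marginal cost $c$ and functions $\zeta^j\in BV_{\rm loc}(\Omega^j)\subset L^2_{\rm loc}(\Omega^j)$ with
\[
c^j+\nabla\zeta^j\ge0\ \mbox{ in }\Omega^j,\qquad
\scal{\zeta^j,1_{\Omega^j}\rho^j}=\int_{\Omega^j}c^j\cdot T^j .
\]
\end{corollary}

\pf
We drop the index $j$. By Theorem \ref{leaves}(iii), the compactly supported field $1_{\Omega_{\{i\}}}S$ has only an $i$-th component, whose $x_i$-derivative is $1_{\Omega_{\{i\}}}\rho$. This determines $S$ on $\Omega_{\{1\}}\cup\Omega_{\{2\}}$, and $S$ vanishes outside the leaves. For the rest, apply the proof of Proposition \ref{weak} to the paths that lie in $\Omega$. Integrating (b) over these paths gives necessity. Conversely, the stated conditions give $\int_\Omega c\cdot T\le\int_\Omega c\cdot S$ for all $S\in\F$, and hence (\ref{linear}).
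\endpf

\subsection{Free boundary}

Suppose now that traffic may enter and leave anywhere on $\partial D$. The feasible set $\F^\circ(\rho)$ is defined like $\F(\rho)$, but with $v\in C_c^\infty(D)$. Here $\F(\rho)$ may be empty, and no leaves are needed. For $d=2$ we have $BV(\R^2)\subset L^2(\R^2)$, so the next theorem supplies the square integrable multipliers of \cite{SABD} under this boundary condition.

\begin{theorem}\label{free}
Under the same assumptions on $g$ and $\rho^j$, a flow $T\in\prod_j\F^\circ(\rho^j)$ minimizes $Z$ over this set if and only if there are a marginal cost $c$ and functions $\zeta^j\in BV(\R^d)$, zero outside $D$, with
\[
c^j+\nabla\zeta^j\ge0\ \mbox{ in }\R^d,\qquad\scal{\zeta^j,\rho^j}=\int c^j\cdot T^j .
\]
In that case $c_i^j+\partial_i^{\ac}\zeta^j=0$ a.e. where $T_i^j>0$.
\end{theorem}

\pf
By (\ref{linear}) it is enough to treat one class and a fixed $c$. Let $T$ be optimal. Step 1 of the proof of Theorem \ref{attain} gives (\ref{approx}) with $v_n\in C_c^\infty(D)$. Taking $S=T+\e$ in (\ref{bound}) shows that $v_n$ is bounded in $BV(\R^d)$. A subsequence converges in $L^1$ and a.e. to some $\zeta$ with $c+\nabla\zeta\ge0$. Moreover
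\[
\int\tau_k(v_n)\rho=\int\tau_k'(v_n)(c-r_n-\xi_n)\cdot T .
\]
Letting $n\to\infty$ and then $k\to\infty$ gives $\scal{\zeta,\rho}=\int c\cdot T$.

Conversely, let $\zeta$ be as stated and put $s=c+\nabla\zeta$. Let $x_0$ be the center of $D$, let $0<\kappa<\min_iL_i/2$, and let $\eta_r$ be a mollifier of radius $r$. The function
\[
\zeta_\varepsilon(x)=(\eta_{\kappa\varepsilon}*\zeta)\big(x_0+(1+\varepsilon)(x-x_0)\big)
\]
belongs to $C_c^\infty(D)$. Its gradient is $s_\varepsilon-c_\varepsilon$, where $s_\varepsilon\ge0$ and $c_\varepsilon\to c$ in $L^p$. By Lebesgue differentiation, $\zeta_\varepsilon\to\zeta$ and $s_\varepsilon\to s^{\ac}$ a.e. Test $S\in\F^\circ(\rho)$ with $\tau_k(\zeta_\varepsilon)$ and use Fatou's lemma:
\[
\int\tau_k(\zeta)\rho\le\int\tau_k'(\zeta)(c-s^{\ac})\cdot S .
\]
As $k\to\infty$ we get $\int c\cdot T\le\int(c-s^{\ac})\cdot S$. This proves optimality, and $S=T$ gives $s^{\ac}\cdot T=0$.
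\endpf

\section{User optimization and congestion dependent costs}\label{user}

We return to zero flux through $\partial D$. Let $c_i^j(x,T)$ be the cost per unit length paid by a packet of class $j$ in direction $i$. A feasible $T$ with $c^j(\cdot,T(\cdot))\in L^p$ is a {\bf Wardrop equilibrium} if no class can be routed more cheaply at the current costs:
\[
\int c^j(x,T(x))\cdot(S-T^j)\,dx\ge0\qquad\mbox{for all }S\in\F(\rho^j)\mbox{ and all }j .
\]
This is the usual variational form of Wardrop's principle \cite{DM}, when a packet may go to any destination of its class. In \cite[Section 6]{SABD} the corresponding system for the costs to go is written for several classes, and is analyzed for one class through Beckmann's transformation. Theorem \ref{attain} characterizes equilibria without such a transformation, so the costs need not be separable, symmetric or monotone.

\begin{theorem}
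A feasible $T$ with $c^j=c^j(\cdot,T(\cdot))\in L^p$ is a Wardrop equilibrium if and only if there are functions $\zeta^j$ that satisfy (i) and (ii) of Theorem \ref{main} for these fields $c^j$. In that case (\ref{kkt}) holds. Almost every path in a decomposition of $T^j$ costs exactly $\zeta^j(a)-\zeta^j(b)$. Almost every path in a decomposition of any flow in $\F(\rho^j)$ costs at least $\zeta^j(a)-\zeta^j(b)$.
\end{theorem}

\pf
Apply Theorem \ref{attain}, Proposition \ref{weak} and (\ref{along}) to each class.
\endpf

\section{Examples}\label{examples}

We take $D=(0,1)^2$, $q=2$, one class, and zero flux through $\partial D$. The cost is
\[
g(x,T)=\tfrac12|T|^2+h(x)\cdot T,
\]
with $h$ positive and continuous on $\overline D$. This is an affine cost per packet in the sense of \cite{SABD}, and $c=T+h$. All flows and demands below are smooth on $\overline D$.

\subsection{No multiplier on the whole network}\label{ex1}

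Let $A(t)=t(1-t)$, $T=(A(x_1)A(x_2),0)$ and $\rho=\dv T$. Every $S\in\F$ satisfies $\int S_2=-\int x_2\rho=0$. So $T$ is the only feasible flow, and it is optimal. Take $h=(h_1(x_2),1)$, with $h_1$ of unbounded variation on every interval.

Suppose that a distribution $\zeta$ on $D$ satisfies (\ref{formal}), that is, $\partial_1\zeta=-c_1$ and $\partial_2\zeta\ge-1$. Then $\partial_2\zeta$ is a Radon measure. For $\chi,\psi\in C_c^\infty(0,1)$ with $\int\chi=1$,
\[
\int\chi'(x_1)\psi(x_2)\,d(\partial_2\zeta)=-\int c_1\,\chi(x_1)\psi'(x_2)\,dx .
\]
Hence $x_2\mapsto\int c_1\chi\,dx_1$ is locally of bounded variation. But this function is $h_1$ plus a smooth function, a contradiction. So (\ref{formal}) is not necessary for optimality. Here the leaves are the horizontal segments, and Theorem \ref{main} holds with $\zeta=-\int_0^{x_1}c_1(t,x_2)\,dt$.

\subsection{A multiplier that is neither Sobolev nor integrable}\label{ex2}

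Let $t_k=1-1/k$ for $k\ge1$. Choose a continuous $G$ on $[0,1]$ with
\[
G(t_{2k-1})=0,\qquad G(t_{2k})=1/\log(k+2).
\]
On each $[t_k,t_{k+1}]$ let $G$ be a monotone Cantor function that is constant near both ends. The positive and negative parts $m^\pm$ of its derivative are singular measures with disjoint supports in $(0,1)$. The function $F(t)=m^-((0,t))$ satisfies
\[
\int_0^1F=\int(1-t)\,dm^-\ge\sum_k\frac1{(2k+1)\log(k+2)}=\infty .
\]
Let $\theta:[0,1]\to[0,1]$ be smooth, equal to $0$ on $[0,\frac13]$ and to $1$ on $[\frac23,1]$. For a constant $\Lambda$, put
\[
\zeta=F(x_2)+\theta(x_1)G(x_2)-\Lambda(x_1+x_2),\qquad
c=\big(\Lambda-\theta'(x_1)G(x_2),\ \Lambda\big).
\]
Then $s=c+\nabla\zeta$ is given by
\[
s_1=0,\qquad s_2=\theta\,dx_1\otimes m^++(1-\theta)\,dx_1\otimes m^-\ge0 .
\]
The open set $O=D\setminus{\rm supp}\,s_2$ meets every horizontal line of $D$. Consequently
\begin{equation}\label{rigid}
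\partial_1u=0\mbox{ in }D\ \mbox{ and }\ \partial_2u=0\mbox{ in }O\quad\mbox{imply that $u$ is constant.}
\end{equation}
Choose nonnegative $T_1,T_2\in C^\infty(\R^2)$ that are positive exactly on $D$ and on $O$ respectively. Let $\rho=\dv T$ and $h=c-T$, with $\Lambda$ so large that $h>0$.

By (\ref{cutflux}) and (\ref{rigid}), the indicator of a tight lower set is a.e. constant. So (\ref{hall}) holds and $D$ is a single leaf. The function $\zeta$ is continuous, belongs to $BV_{\rm loc}(D)$, and satisfies $T\cdot s=0$. The chain rule therefore gives (\ref{local}) in $D$. A cutoff extends it to $\R^2$, since $|T|\le C\,{\rm dist}(\cdot,\partial D)$. Thus $T$ is optimal, with multiplier $\zeta$.

Let $\tilde\zeta$ be any other multiplier. Taking $\tau=\tau_k$ in (\ref{local}) and letting $k\to\infty$ gives $\dv(\tilde\zeta T)=\tilde\zeta\rho-c\cdot T$ in $D$. Since $T$ is smooth, this says that
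\begin{equation}\label{meas}
T_1(c_1+\partial_1\tilde\zeta)+T_2(c_2+\partial_2\tilde\zeta)=0\quad\mbox{as a measure on }D .
\end{equation}
Both terms are nonnegative, so both vanish. By (\ref{rigid}), $\tilde\zeta-\zeta$ is constant. Hence no multiplier belongs to $W^{1,1}_{\rm loc}(D)$ or to $L^1(D)$. Neither space can replace $BV_{\rm loc}(D)$ in Corollary \ref{nocut}.

\subsection{The pointwise conditions are not sufficient}

Keep $c$ and $\zeta$ from Section \ref{ex2}. Take the flow $\hat T=(T_1,T_1)$, the demand $\dv\hat T$ and $h=c-\hat T$, with $\Lambda$ large. Then $D$ is a single leaf and $\zeta$ is admissible. Conditions (\ref{kkt}) hold because $s^{\ac}=0$.

If $\hat T$ were optimal, the argument for (\ref{meas}) would give a multiplier with $\nabla\tilde\zeta=-c$ in $D$. This is impossible, since $\partial_1c_2=0$ and $\partial_2c_1\neq0$. So condition (ii) of Theorem \ref{main} cannot be replaced by its almost everywhere consequence (\ref{kkt}).

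\section{Conclusions}

For one-way routing in a box, with integrable demands and convex costs of power growth, optimality is always equivalent to the existence of multipliers. When no traffic crosses the boundary, two changes to the classical conditions are needed. The inequalities are imposed only along the leaves, that is, in the directions that some feasible flow can use. Complementarity must also account for the singular part of the gradient.

The decomposition uses the absolute continuity of the demand to place the ends of each route inside a leaf. Demands concentrated on points, curves or the boundary are not covered, nor are boundaries that are only partly free.

{\small
\begin{thebibliography}{99}

\bibitem{Beck} M. Beckmann, A continuous model of transportation, {\it Econometrica} 20 (1952).

\bibitem{BJ} M. Beiglb\"ock and N. Juillet, On a problem of optimal transport under marginal martingale constraints, {\it Ann. Probab.} 44 (2016).

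\bibitem{BNT} M. Beiglb\"ock, M. Nutz and N. Touzi, Complete duality for martingale optimal transport on the line, {\it Ann. Probab.} 45 (2017).

\bibitem{BW} J. M. Borwein and H. Wolkowicz, Facial reduction for a cone-convex programming problem, {\it J. Austral. Math. Soc. Ser. A} 30 (1981).

\bibitem{BP} L. Brasco and M. Petrache, A continuous model of transportation revisited, arXiv:1211.6677.

\bibitem{CJS} G. Carlier, C. Jimenez and F. Santambrogio, Optimal transportation with traffic congestion and Wardrop equilibria, {\it SIAM J. Control Optim.} 47 (2008).

\bibitem{Daf} S. Dafermos, Continuum modelling of transportation networks, {\it Transportation Res. B} 14 (1980).

\bibitem{DM} P. Daniele and A. Maugeri, Variational inequalities and discrete and continuum models of network equilibrium problems, {\it Math. Comput. Modelling} 35 (2002).

\bibitem{DT} H. De March and N. Touzi, Irreducible convex paving for decomposition of multi-dimensional martingale transport plans, arXiv:1702.08298.

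\bibitem{Fug} B. Fuglede, Extremal length and functional completion, {\it Acta Math.} 98 (1957).

\bibitem{GMST} P. J. Graber, A. R. M\'esz\'aros, F. J. Silva and D. Tonon, The planning problem in mean field games as regularized mass transport, arXiv:1811.02706.

\bibitem{Hat} R. Hatchi, Wardrop equilibria: long-term variant, degenerate anisotropic PDEs and numerical approximations, arXiv:1507.01400.

\bibitem{KS} M. Kell and S. Suhr, On the existence of dual solutions for Lorentzian cost functions, arXiv:1808.04393.

\bibitem{Kom} J. Koml\'os, A generalization of a problem of Steinhaus, {\it Acta Math. Acad. Sci. Hungar.} 18 (1967).

\bibitem{NW} M. Nutz and R. Wang, The directional optimal transport, arXiv:2002.08717.

\bibitem{OPS} C. Orrieri, A. Porretta and G. Savar\'e, A variational approach to the mean field planning problem, arXiv:1807.09874.

\bibitem{PS} E. Paolini and E. Stepanov, Decomposition of acyclic normal currents in a metric space, arXiv:1303.5664.

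\bibitem{Roc} R. T. Rockafellar, {\it Conjugate Duality and Optimization}, SIAM, 1974.

\bibitem{ST} W. Schachermayer and J. Teichmann, Characterization of optimal transport plans for the Monge-Kantorovich problem, {\it Proc. Amer. Math. Soc.} 137 (2009).

\bibitem{SABD} A. Silva, E. Altman, P. Bernhard and M. Debbah, Continuum equilibria and global optimization for routing in dense static ad hoc networks, arXiv:0910.5426.

\bibitem{Smi} S. K. Smirnov, Decomposition of solenoidal vector charges into elementary solenoids, and the structure of normal one-dimensional flows, {\it St. Petersburg Math. J.} 5 (1994).

\bibitem{War} J. G. Wardrop, Some theoretical aspects of road traffic research, {\it Proc. Inst. Civil Engineers, Part II} 1 (1952).

\end{thebibliography}
}

\end{document}
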